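# Regret and Stability Bounds for Thompson Sampling in Two-Sided Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching bandits are two-sided markets whose players learn their preferences from rewards. One standard goal is to give every player the reward of her best stable partner. Another is to play matchings that are nearly stable. Each goal alone admits a gap-free $\tilde O(\sqrt T)$ bound, the first in the Bayesian sense. We determine what is possible for both at once. Suppose there are $K$ arms and every player's Bayesian regret must be at most $R$, where $3\sqrt{KT}\le R\le T/16$. In the worst case over priors, the least achievable justified envy per player is $T\sqrt{K/R}+K^{1/3}T^{2/3}$, up to a factor $O(\sqrt{\log K})$. In particular, instability of order $\sqrt T$ forces linear regret. The upper bound is attained by Thompson sampling after a warm-up, with deferred acceptance as its policy mapping. When the players' priors are independent, this algorithm is a $\sqrt{2KT}$-equilibrium, and for large $T$ a variant attains the same trade-off without a platform or any communication.

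## 1 Introduction

*Matching bandits* (Das and Kamenica, 2005; Liu et al., 2020) combine multi-armed bandits with the stable matching problem of Gale and Shapley (1962). Several players compete for arms, each arm has a priority order over the players, and a player learns about an arm only when matched to it. The model describes labor and service platforms on which participants discover what they like through experience.

Most work measures each player's regret against the *player-optimal stable matching*. With $N$ players, $K$ arms and minimum preference gap $\Delta$, Zhang et al. (2022) and Kong and Li (2023) obtain $O(K\log T/\Delta^2)$, and Kong et al. (2024) obtain $O(N^2\log T/\Delta^2+K\log T/\Delta)$. The factor $\Delta^{-2}$ is necessary (Sankararaman et al., 2021), because a near tie for one player can decide another player's partner. For small gaps, Lin et al. (2024, 2026) therefore compete with a fraction of the benchmark.

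A second approach measures how far the chosen matchings are from stability. Jagadeesan et al. (2021) show that optimism keeps the cumulative instability at $\tilde O(\sqrt T)$ whatever the gaps are. However, optimism can have linear player-optimal regret (Liu et al., 2020). Cen and Shah (2022) study this tension for optimistic learners and resolve it by adding costs and transfers. To our knowledge, it has remained open whether some other algorithm meets both goals at the $\sqrt T$ rate without transfers, and what the best trade-off is otherwise.

Our starting point comes from restless bandits. Jung and Tewari (2019) observe that Thompson sampling can compete with an *arbitrary mapping* from parameters to policies. A posterior draw has the same conditional law as the truth, and this remains so after any fixed mapping is applied. The mapping need not be continuous or optimize anything. Deferred acceptance is a mapping for which this freedom matters.

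We use this idea to control regret, true instability and incentives together, and we prove matching lower bounds.

- We determine the trade-off between regret and instability up to $O(\sqrt{\log K})$ (Theorems 5 and 8, Corollary 9). Any algorithm with regret at most $T/16$ must incur instability $\Omega(K^{1/3}T^{2/3})$ in the worst case.
- For independent priors, no player gains more than $\sqrt{2KT}$ by deviating, and this order is optimal (Corollary 6, Proposition 10).
- For independent priors and large $T$, players who see only their own acceptances and rewards attain the same trade-off (Theorem 7).

Thompson sampling has been used in matching markets before. Kong et al. (2022) give a gap-dependent bound against the player-pessimal matching. The closest work is that of Li et al. (2024), who combine posterior draws with deferred acceptance and bound the total Bayesian regret by $\tilde O(\sqrt T)$. The regret half of Theorem 5 is a sharper bound of that kind for one-to-one markets, proved with a potential argument of Lattimore and Szepesvári (2019). The matchings of Li et al. are stable for the *sampled* preferences. Our question concerns the *true* preferences, for which plain Thompson sampling can be unstable in a constant fraction of all rounds.

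## 2 Problem setting

There are $N$ players and $K\ge\max\{N,2\}$ arms. Each arm has a fixed strict priority order over the players, known to the platform. The unknown parameter is a matrix $\theta\in[0,1]^{N\times K}$. Player $p$ ranks the arms by her row $\theta_p$, breaking ties by index.

In round $t$ a matching $A_t$ is chosen, and $A_t(p)\in[K]\cup\{\emptyset\}$ denotes the arm of player $p$. She receives an independent Bernoulli reward with mean $\theta_{p,A_t(p)}$, where $\theta_{p,\emptyset}=0$. Rewards in $[0,1]$ reduce to this case by randomized rounding. The history $\mathcal H_t$ records all draws, choices and rewards through round $t$.

An arm is *open* to $p$ in a matching if it is unmatched or gives $p$ higher priority than its partner. A matching is *stable* for $\theta$ if no player ranks an open arm above her assignment. In *deferred acceptance*, players propose down their rankings, each arm keeps its best proposer, and rejected players move on. We use two classical facts.

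- The procedure matches every player and gives each her best partner among all stable matchings (Gale and Shapley, 1962).
- It is *strategy-proof*: with the other rankings fixed, no player obtains a better arm by misreporting (Dubins and Freedman, 1981; Roth, 1982).

### 2.1 Bayesian regret, envy and the competitor

**Definition 1.** A *matching mapping* $\mu$ is a measurable function that sends each $\theta$ to a matching of all players. We write $\mu_p(\theta)$ for the arm of $p$. The mapping is *stable* if $\mu(\theta)$ is stable for every $\theta$.

Unless stated otherwise, $\mu$ is deferred acceptance. The true parameter $\theta^\star$ is drawn from a known prior $Q$, which may have atoms, ties and arbitrary correlations. We call $Q$ a *product prior* if the rows are independent. The *Bayesian regret* and *Bayesian envy* of player $p$ are

$$
BR_p(T)=\mathbb E\sum_{t=1}^T\big(\theta^\star_{p,\mu_p(\theta^\star)}-\theta^\star_{p,A_t(p)}\big),
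$$

$$
BE_p(T)=\mathbb E\sum_{t=1}^T\ \max_{k\text{ open to }p\text{ in }A_t}\big(\theta^\star_{p,k}-\theta^\star_{p,A_t(p)}\big)_+ ,
$$

where an empty maximum is zero. Regret is signed, as usual in this literature. The envy in a round is the smallest subsidy that stops $p$ from blocking. It is a per-player analogue of the instability measure of Jagadeesan et al. (2021).

We study the frontier

$$
F(R)=\sup_{N,\ \text{priorities},\ Q}\ \inf\Big\{\max_p BE_p(T):\ \max_p BR_p(T)\le R\Big\}.
$$

The infimum is over all algorithms that know $Q$ and observe the whole history.

A gap-free regret bound needs the prior. Take $\theta_1=(\frac12\pm\Delta,\frac12,0)$, $\theta_2=(1,0,0)$ and $\theta_3=(0,1,0)$. Every arm ranks player 1 first, arm 1 ranks player 2 second, and arm 2 ranks player 3 second. Player 2 has benchmark $1$ in one market, and player 3 has benchmark $1$ in the other. As $\Delta\to0$, a prior-free algorithm behaves identically in both. Let $u_p$ be the limiting expected number of rounds in which $p$ holds an arm of positive mean. Then $u_1+u_2+u_3\le2T$, so one of the limiting regrets $(T-u_1)/2$, $T-u_2$ and $T-u_3$ is at least $T/4$.

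## 3 Algorithm

The first algorithm samples every pair equally often for $\tau$ rounds. It then applies the competitor mapping to posterior draws.

> **Algorithm 1: Thompson sampling in matching markets**
>
> 1. **Input** prior $Q$, mapping $\mu$, warm-up length $\tau$ (a multiple of $K$).
> 2. For $t\le\tau$, match each player $p$ to arm $1+((p+t)\bmod K)$.
> 3. For $t>\tau$, draw $\theta^t$ from the posterior given $\mathcal H_{t-1}$ and play $A_t=\mu(\theta^t)$.

For a product prior, the platform need not see any rewards. If player $p$ has observed $s_k$ ones and $f_k$ zeros from arm $k$ before round $t$, her own posterior is

$$
Q_{p,t}(d\theta_p)\ \propto\ Q_p(d\theta_p)\prod_k\theta_{p,k}^{s_k}(1-\theta_{p,k})^{f_k}. \tag{1}
$$

By Lemma 3 below, step 3 can be implemented by letting each player draw from (1) and submit the resulting ranking.

We also consider markets without a platform. In each round every player proposes to one arm, and each arm accepts its highest-priority proposer. A player observes only whether she was accepted and her own reward. As in Basu et al. (2021), the players run deferred acceptance over consecutive rounds.

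> **Algorithm 2: Thompson sampling without communication (player $p$)**
>
> 1. **Input** own prior $Q_p$, warm-up length $\tau$, episode length $L$.
> 2. For $t\le\tau$, propose to a uniformly random arm.
> 3. Split the remaining rounds into episodes of length $L$. The last may be shorter.
> 4. At the start of episode $l$, draw $\theta^l_p$ from (1) and propose to its top arm.
> 5. Within the episode, repeat a proposal after an acceptance. After a rejection, move to the next arm in the ranking of $\theta_p^l$.

Algorithm 2 does not use $N$, the priorities or the other players' priors.

## 4 Regret and envy bounds

The following identity (Russo and Van Roy, 2014) is what allows Jung and Tewari (2019) to handle arbitrary mappings.

**Lemma 2 (Expectation identity).** *Let $\theta'$ be a posterior draw given $\mathcal H$. Then $\theta'$ and $\theta^\star$ are conditionally independent and identically distributed. In particular, $\mathbb E f(\theta',\mathcal H)=\mathbb E f(\theta^\star,\mathcal H)$ for every bounded measurable $f$.*

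For product priors, the identity survives private sampling and deviations by other players.

**Lemma 3 (Factorization).** *Let $Q$ be a product prior and $S$ a set of players. Suppose every draw and choice is generated from the preceding history, fresh randomness and possibly the rows $(\theta^\star_p)_{p\notin S}$. Given $\mathcal H_{t-1}$ and those rows, the rows $(\theta^\star_p)_{p\in S}$ are independent with laws $Q_{p,t}$.*

*Proof.* Given $\theta^\star$, the law of the history is a product of transition kernels. The only kernels that depend on the rows in $S$ generate the rewards of those players. Their product is the product over $p\in S$ of the likelihoods in (1). Bayes' rule gives the claim. ∎

Next we bound one player's regret in one round. Fix $p$ and put

$$
k^\star=\mu_p(\theta^\star),\qquad q_t(k)=\mathbb P(k^\star=k\mid\mathcal H_{t-1}),\qquad \Phi_t=\sum_k\sqrt{q_t(k)}\le\sqrt K .
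$$

The proof follows Lattimore and Szepesvári (2019), who refine Russo and Van Roy (2016). It never requires $k^\star$ to be the player's best arm.

**Lemma 4 (Per-round regret).** *Run Algorithm 1 with any matching mapping. For $t>\tau$, the quantity $r_t=\mathbb E[\theta^\star_{p,k^\star}-\theta^\star_{p,A_t(p)}\mid\mathcal H_{t-1}]$ satisfies*

$$
r_t^2\le2\sqrt K\ \mathbb E[\Phi_t-\Phi_{t+1}\mid\mathcal H_{t-1}].
$$

*Proof.* Condition on $\mathcal H_{t-1}$, write $q_k=q_t(k)$, and omit arms with $q_k=0$. Let $\alpha_k=\mathbb E[\theta^\star_{p,k}\mid k^\star=k]$ and $\beta_k=\mathbb E\theta^\star_{p,k}$. By Lemma 2, $A_t(p)$ has law $q$ and is independent of $\theta^\star$. Hence $r_t=\sum_kq_k(\alpha_k-\beta_k)$.

Fix $k$. Suppose we learn only whether $A_t(p)=k$ and, if so, the reward of $p$. If $A_t(p)\ne k$, the probability of $\{k^\star=k\}$ stays at $q_k$. Otherwise it becomes $q_k\alpha_k/\beta_k$ with probability $\beta_k$, and $q_k(1-\alpha_k)/(1-\beta_k)$ with probability $1-\beta_k$. The history $\mathcal H_t$ contains this information, so conditional Jensen gives

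$$
\mathbb E\sqrt{q_{t+1}(k)}\le\sqrt{q_k}\Big[1-q_k+q_k\Big(\sqrt{\alpha_k\beta_k}+\sqrt{(1-\alpha_k)(1-\beta_k)}\Big)\Big].
$$

Write $\alpha_k=\sin^2x$ and $\beta_k=\sin^2y$ with $x,y\in[0,\pi/2]$. The inner sum equals $\cos(x-y)$, and $|\alpha_k-\beta_k|\le|\sin(x-y)|$. The inner sum is therefore at most $1-(\alpha_k-\beta_k)^2/2$. Summing over $k$,

$$
\mathbb E[\Phi_t-\Phi_{t+1}]\ge\tfrac12\sum_kq_k^{3/2}(\alpha_k-\beta_k)^2 .
$$

Finally, Cauchy–Schwarz gives $r_t^2\le\Phi_t\sum_kq_k^{3/2}(\alpha_k-\beta_k)^2$. ∎

**Theorem 5 (Regret and envy of Thompson sampling).** *For every prior, matching mapping and player $p$, Algorithm 1 satisfies*

$$
|BR_p(T)|\le\tau+\sqrt{2KT}.
$$

*If the mapping is stable and $\tau>0$, it also satisfies*

$$
BE_p(T)\le\tau+T\sqrt{8K\log(2K)/\tau}.
$$

**Remark.** Neither bound depends on $N$, the gaps or any smoothness of $Q$. Taking $\tau\asymp\sqrt{KT}$ gives regret $O(\sqrt{KT})$ and envy $\tilde O(K^{1/4}T^{3/4})$. Taking $\tau\asymp K^{1/3}T^{2/3}$ makes both $\tilde O(K^{1/3}T^{2/3})$. Any other stable selection, such as the arm-optimal matching, may serve as the competitor.

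*Proof.* The warm-up contributes at most $\tau$ to each quantity. Lemma 4, Cauchy–Schwarz and telescoping give

$$
\sum_{t>\tau}\mathbb E|r_t|\le\Big(T\sum_{t>\tau}\mathbb Er_t^2\Big)^{1/2}\le\big(2T\sqrt K\,\mathbb E\Phi_{\tau+1}\big)^{1/2}\le\sqrt{2KT}. \tag{2}
$$

For the envy, fix $t>\tau$. The matching $A_t$ is stable for $\theta^t$, so every arm $k$ open to $p$ has $\theta^t_{p,k}\le\theta^t_{p,A_t(p)}$. Her envy in this round is thus at most $2\|\theta^t_p-\theta^\star_p\|_\infty$.

Let $\hat\theta_p$ be her vector of empirical means from the warm-up. It is $\mathcal H_{t-1}$-measurable, so the triangle inequality and Lemma 2 give

$$
2\,\mathbb E\|\theta^t_p-\theta^\star_p\|_\infty\le4\,\mathbb E\|\hat\theta_p-\theta^\star_p\|_\infty. \tag{3}
$$

Each coordinate of $\hat\theta_p$ averages $\tau/K$ rewards. The sub-Gaussian maximal inequality bounds the last expectation by $\sqrt{K\log(2K)/(2\tau)}$. ∎

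A strategic player can influence what the others learn. She cannot change the law of the rankings they submit in any given round. Hartline and Lucier (2010) preserve report distributions for a similar purpose in static mechanism design.

**Corollary 6 (Incentives).** *Let $Q$ be a product prior and $\mu$ deferred acceptance. After the warm-up, let all players except $p$ submit rankings as in Algorithm 1. Player $p$ may use any strategy, even one that sees $\theta^\star_p$, the full history and the others' current rankings. Then, for $t>\tau$,*

$$
\mathbb E[\theta^\star_{p,A_t(p)}\mid\theta^\star_p]\le\mathbb E[\theta^\star_{p,\mu_p(\theta^\star)}\mid\theta^\star_p]. \tag{4}
$$

*Consequently, deviating from Algorithm 1 raises her expected total reward by at most $\sqrt{2KT}$.*

*Proof.* By strategy-proofness, her arm is no better for her than $\mu_p(\theta^\star_p,\theta^t_{-p})$. Apply Lemma 3 with $S$ equal to the set of other players. Given $\theta^\star_p$, the matrices $(\theta^\star_p,\theta^t_{-p})$ and $\theta^\star$ have the same law, which proves (4). By (2), following the algorithm earns the expected benchmark over these rounds up to $\sqrt{2KT}$. ∎

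Inequality (4) also applies to an honest player. Her regret after the warm-up, conditional on her own preferences, is therefore nonnegative. By Markov's inequality it exceeds $\sqrt{2KT}/\delta$ only for a set of rows of prior mass at most $\delta$.

**Theorem 7 (Bounds without communication).** *Let $Q$ be a product prior. If all players run Algorithm 2 with $\tau\ge KT^{2/5}$ and $L=\lceil T^{3/5}\rceil$, then every player satisfies*

$$
BR_p(T)\le\tau+9\sqrt{KT}+O\big(KT^{2/5}\sqrt{\log T}\big),
$$

$$
BE_p(T)=O\big(\tau+T\sqrt{K\log(2K)/\tau}\big).
$$

When $T\ge K^5\log^5T$, these bounds have the same order as those of Theorem 5. The main observation is that a player pays only for her own rejections while deferred acceptance runs. In every other round she holds an arm that her draw ranks at least as high as her final partner. Appendix A contains the proof.

## 5 Hard markets

The lower bounds use product priors. They hold for all algorithms, including those that know the prior, see every reward and choose arbitrary matchings.

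We use Pinsker's inequality and the following standard computation. Suppose two markets differ in a single mean, which is $\frac12$ in the first and $\frac12+2\Delta$ in the second, with $\Delta\le\frac16$. Let $P_0,P_1$ be the laws of the history, and let $X$ count the rounds in which that pair is matched. The chain rule gives

$$
\mathrm{KL}(P_0\|P_1)=-\tfrac12\log(1-16\Delta^2)\,\mathbb E_0X\le16\Delta^2\,\mathbb E_0X. \tag{5}
$$

### 5.1 Regret against envy

Our construction couples many copies of the rejection cycle that Liu et al. (2020) use to defeat optimism. A *spoiler* who slightly prefers a certain arm forces two other players to swap partners, yet never keeps that arm. The information needed to choose between the two matchings is thus revealed by neither of them.

**Theorem 8 (Envy lower bound).** *Let $K\ge3$ and $K\le R\le T/16$. There are priorities and a product prior such that every algorithm with $\max_pBR_p(T)\le R$ has*

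$$
\max_pBE_p(T)\ge\frac1{6100}\max\Big\{T\sqrt{K/R},\ K^{1/3}T^{2/3}\Big\}.
$$

*Proof.* Set

$$
m=\lfloor K/3\rfloor,\qquad M=\min\{R,K^{1/3}T^{2/3}\},\qquad s=\frac{4R}T,\qquad\Delta=\frac1{170}\sqrt{\frac mM}.
$$

Then $s\le\frac14$ and $\Delta\le\frac1{170}$. The maximum in the statement equals $T\sqrt{K/M}$.

*The market.* For each $j\in[m]$ there are players $x_j,y_j,z_j$ and arms $a_j,b_j,c_j$. The players $z_j$ are the spoilers. The priority orders begin as follows and are otherwise arbitrary:

$$
a_j:\ y_j\succ z_1\succ\dots\succ z_m\succ x_j,\qquad b_j:\ x_j\succ y_j,\qquad c_j:\ z_j .
$$

Each spoiler $z_i$ has an independent type $J_i$. It is $0$ with probability $\frac12$ and otherwise uniform on $[m]$. All means not listed below are zero, including those of any surplus arms.

| Player | Nonzero means |
|---|---|
| $x_j$ | $1$ at $a_j$, and $1-s$ at $b_j$ |
| $y_j$ | $1$ at $b_j$, and $1-s$ at $a_j$ |
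| $z_i$ | $\frac12+\Delta$ at $c_i$, and $\frac12+2\Delta\mathbf 1\{J_i=j\}$ at each $a_j$ |

If no spoiler has type $j$, deferred acceptance matches $x_j$ to $a_j$ and $y_j$ to $b_j$. Otherwise a spoiler displaces $x_j$ from $a_j$, then $x_j$ displaces $y_j$ from $b_j$, and then $y_j$ takes $a_j$. Every spoiler $z_i$ ends at $c_i$. The first case has probability $(1-\frac1{2m})^m\ge\frac12$. Hence the expected benchmark rewards of $x_j$ and $y_j$ sum to at least $2-s$ per round.

*Consequences of low regret.* Let $G_j$ count the rounds in which $x_j$ holds $a_j$ and $y_j$ holds $b_j$. Let $X_{ij}$ count the rounds in which $z_i$ holds $a_j$, and put $X_j=\sum_iX_{ij}$.

The means of $x_j$ and $y_j$ sum to $2$ in rounds counted by $G_j$. They sum to at most $1$ in rounds counted by $X_j$, and to at most $2-2s$ in all other rounds. Therefore

$$
2R\ge BR_{x_j}(T)+BR_{y_j}(T)\ge sT-2s\,\mathbb EG_j+(1-2s)\,\mathbb EX_j .
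$$

Since $sT=4R$, $G_j\le T$ and $1-2s\ge\frac12$, we obtain

$$
\mathbb EG_j\ge T/4,\qquad\mathbb EX_j\le12R. \tag{6}
$$

*Exploration also creates envy.* Suppose a spoiler holds $a_j$. If $y_j$ does not hold $b_j$, she has mean reward zero and $a_j$ is open to her. If she does hold $b_j$, then $x_j$ has mean reward zero and $b_j$ is open to $x_j$. In both cases one of them has envy at least $1-s\ge\frac34$. Thus

$$
\mathbb EX_j\le\tfrac83\max_pBE_p(T). \tag{7}
$$

We may now assume that $\mathbb EX_j\le12M$ for all $j$. If $M=R$, this is (6). Otherwise $T\sqrt{K/M}=M$, so either the theorem already holds or (7) gives the bound.

*The types stay hidden.* Let $P$ be the law of the history, and let $P_{ij}$ be its law given $J_i=j$, with expectation $\mathbb E_{ij}$. For $j\ge1$, put $d_{ij}=\mathrm{TV}(P_{i0},P_{ij})$. Apply (5) with the other types fixed, and then average using convexity of the divergence:

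$$
\mathrm{KL}(P_{i0}\|P_{ij})\le16\Delta^2\,\mathbb E_{i0}X_{ij}\le32\Delta^2\,\mathbb EX_{ij}.
$$

Pinsker's inequality gives $d_{ij}\le4\Delta\sqrt{\mathbb EX_{ij}}$. By Jensen's inequality,

$$
\bar d:=\frac1{m^2}\sum_{i,j}d_{ij}\le4\Delta\sqrt{12M/m}\le\frac1{12}.
$$

Since $P=\frac12P_{i0}+\frac1{2m}\sum_{j\ge1}P_{ij}$, we have $\mathrm{TV}(P,P_{ij})\le d_{ij}+\frac1{2m}\sum_{j'}d_{ij'}$. Together with (6), this yields

$$
\frac1{m^2}\sum_{i,j}\mathbb E_{ij}G_j\ge\frac T4-\frac32T\bar d\ge\frac T8 .
$$

*The spoilers' envy.* If $J_i=j$, then $a_j$ is open to $z_i$ in every round counted by $G_j$, and her envy in such a round is at least $\Delta$. It follows that

$$
\frac1m\sum_iBE_{z_i}(T)\ge\frac\Delta{2m^2}\sum_{i,j}\mathbb E_{ij}G_j\ge\frac{\Delta T}{16}=\frac T{2720}\sqrt{\frac mM}.
$$

The bound $m\ge K/5$ finishes the proof. ∎

**Corollary 9 (The trade-off).** *There are absolute constants $c,C>0$ such that, for $K\ge3$ and $3\sqrt{KT}\le R\le T/16$,*

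$$
c\le\frac{F(R)}{T\sqrt{K/R}+K^{1/3}T^{2/3}}\le C\sqrt{\log K}.
$$

*Proof.* Theorem 8 gives the lower bound. For the upper bound, let $\tau$ be the largest multiple of $K$ not exceeding $M'=\min\{R/2,K^{1/3}T^{2/3}\}$. Since $M'\ge K$, we have $\tau\ge M'/2$. Also $\tau+\sqrt{2KT}\le R$. Now apply Theorem 5. ∎

**Remark.** Theorem 8 also constrains frequentist algorithms. For $K=3$ and $R=T/16$, the prior consists of two markets whose gaps are all $\Omega(T^{-1/3})$. Known algorithms have sublinear regret on both. Nevertheless, any algorithm with envy $o(T^{2/3})$ on both has linear regret on one. The failure of optimism found by Liu et al. (2020) is therefore shared by every algorithm with an $\tilde O(\sqrt T)$ envy guarantee.

The same construction explains the warm-up. With $m=1$ and $\tau=0$, Algorithm 1 never matches the spoiler to $a_1$. Its posterior never changes, and her envy is $\Delta T/4$ for any fixed $\Delta\le\frac14$.

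### 5.2 Regret and incentives

The next example adapts the usual bandit lower bound (Auer et al., 2002). It shows that both uses of $\sqrt{KT}$ in Section 4 are tight.

**Proposition 10 (Tightness of $\sqrt{KT}$).** *For $T\ge K\ge3$, there is a two-player market with a product prior, in which player 1 has top priority at every arm, such that:*

1. *Every algorithm has $BR_1(T)\ge\sqrt{(K-1)T}/300$.*
2. *If $BR_2(T)\le T/4$, then player 1's expected reward is at least $\sqrt{(K-1)T}/960$ below that of always holding arm 1.*

Player 1 can secure arm 1 by ranking it first. So in the repeated ranking game without a warm-up, an $o(\sqrt{KT})$-equilibrium must have linear regret on this market.

*Proof.* Let $\Delta=\frac1{60}\sqrt{(K-1)/T}$ and $\theta_2=(1,0,\dots,0)$. Player 1 has a type $J$, which is $0$ with probability $\frac12$ and otherwise uniform on $\{2,\dots,K\}$. Her mean is $\frac12+\Delta$ at arm 1 and $\frac12+2\Delta\mathbf 1\{J=j\}$ at arm $j\ge2$.

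Let $X_j$ count her rounds at arm $j$, and let $X$ count her rounds away from arm 1. Put $Y=X_J$ if $J\ne0$ and $Y=0$ otherwise. By (5), Pinsker and Jensen, the average of $\mathrm{TV}(P_0,P_j)$ over $j\ge2$ is at most $\Delta\sqrt{8T/(K-1)}\le\frac1{20}$. Hence

$$
2\,\mathbb EY\le\frac{\mathbb E_0X}{K-1}+\frac T{20},\qquad\mathbb E_0X\le\mathbb EX+\frac T{40}. \tag{8}
$$

Her regret is at least $\Delta(T/2-\mathbb EY)\ge\Delta T/5$, which proves the first claim.

Player 2 has expected benchmark $\frac12$ per round and earns only while player 1 is away from arm 1. Thus $BR_2(T)\le T/4$ implies $\mathbb EX\ge T/4$. By (8), player 1's loss relative to arm 1 is at least

$$
\Delta(\mathbb EX-2\,\mathbb EY)\ge\Delta\big(\tfrac12\mathbb EX-\tfrac T{16}\big)\ge\Delta T/16 .\qquad∎
$$

## 6 Discussion and future directions

Player-optimal regret and stability cannot both be achieved at the $\sqrt T$ rate. Thompson sampling with a warm-up attains their trade-off up to $O(\sqrt{\log K})$. One distributional identity supplies its regret, envy and incentive guarantees. These guarantees are averages over a known prior, and Section 2.1 shows that the regret bound has no worst-case counterpart.

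Three questions remain.

1. Our bounds on $F(R)$ differ by a factor $O(\sqrt{\log K})$. An adaptive warm-up might remove it.
2. Theorem 7 needs independent rows, and it matches Theorem 5 only for large $T$. We do not know whether either restriction is necessary.
3. Corollary 6 concerns players who submit rankings. It does not cover Algorithm 2, where a player could also manipulate the timing of her proposals.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- S. Basu, K. A. Sankararaman, and A. Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. *ICML*, 2021.
- S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*, 2013.
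- S. Cen and D. Shah. Regret, stability & fairness in matching markets with bandit learners. *AISTATS*, 2022.
- S. Das and E. Kamenica. Two-sided bandits and the dating market. *IJCAI*, 2005.
- L. Dubins and D. Freedman. Machiavelli and the Gale–Shapley algorithm. *American Mathematical Monthly*, 1981.
- D. Gale and L. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.
- J. Hartline and B. Lucier. Bayesian algorithmic mechanism design. *STOC*, 2010.
- M. Jagadeesan, A. Wei, Y. Wang, M. Jordan, and J. Steinhardt. Learning equilibria in matching markets from bandit feedback. *NeurIPS*, 2021.
- Y. H. Jung and A. Tewari. Regret bounds for Thompson sampling in episodic restless bandit problems. *NeurIPS*, 2019.
- F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.
- F. Kong, Z. Wang, and S. Li. Improved analysis for bandit learning in matching markets. *NeurIPS*, 2024.
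- F. Kong, J. Yin, and S. Li. Thompson sampling for bandit learning in matching markets. *IJCAI*, 2022.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Li, G. Cheng, and X. Dai. Two-sided competing matching recommendation markets with quota and complementary preferences constraints. *ICML*, 2024.
- S. Lin, S. Mauras, N. Merlis, and V. Perchet. Stable matching with ties: Approximation ratios and learning. arXiv preprint, 2024.
- S. Lin, S. Mauras, V. Perchet, and N. Merlis. Adaptive bandit algorithms for contextual matching markets. arXiv:2605.28290, 2026.
- L. T. Liu, H. Mania, and M. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.
- A. Roth. The economics of matching: Stability and incentives. *Mathematics of Operations Research*, 1982.
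- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- A. Sankararaman, S. Basu, and K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. *AISTATS*, 2021.
- Y. Zhang, S. Wang, and Z. Fang. Matching in multi-arm bandit with collision. *NeurIPS*, 2022.

## A Proof of Theorem 7

We need two maximal inequalities. Write $\log_+x=\max\{\log x,0\}$.

**Lemma 11.** *Let $\bar Y_n$ be the mean of the first $n$ terms of an i.i.d. Bernoulli($y$) sequence. For $\delta\in(0,1)$, $u>0$ and $j\ge1$,*

$$
\mathbb P\Big(\exists n\ge1:\ y-\bar Y_n-\sqrt{\log_+(1/(n\delta))/n}\ge u\Big)\le\frac{15\delta}{4u^2}, \tag{9}
$$

$$
\mathbb P\big(\exists n\ge j:\ |\bar Y_n-y|\ge u\big)\le2e^{-2ju^2}. \tag{10}
$$

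*Proof.* Inequality (9) is Lemma 9.3 of Lattimore and Szepesvári (2020), applied to the 1-sub-Gaussian variables $2(Y_i-y)$. For (10), Hoeffding's lemma shows that $\exp(\pm4un(\bar Y_n-y)-2u^2n)$ are supermartingales. Apply Ville's inequality to each. ∎

*Proof of Theorem 7.* We may assume $\tau<T$, and hence $K<T$. Fix $p$ and drop her index from the means. By Lemma 3, the players' draws in episode $l$ together form a posterior draw $\theta^l$, so Lemma 2 applies.

**One episode.** The proposals in episode $l$ are the initial steps of deferred acceptance on $\theta^l$, and they stay fixed once it terminates. An accepted player proposes again, so the partner of each arm can only improve. This has three consequences.

1. Player $p$ is rejected at most $N-1$ times, because the arms that rejected her remain occupied by distinct other players.
2. Whenever she is accepted, her draw ranks her arm at least as high as $\mu_p(\theta^l)$.
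3. Whenever she is accepted, no arm that her draw ranks higher is open to her, because each such arm has already rejected her.

There are at most $T^{2/5}+1$ episodes, so she is rejected at most $2KT^{2/5}$ times after the warm-up.

**Regret decomposition.** Let $n_{l,k}(\theta)$ be the number of rounds of episode $l$ in which arm $k$ accepts $p$ when the joint draw is $\theta$. This is a deterministic function of $\theta$. Lemma 2 lets us replace the benchmark $\theta^\star_{\mu_p(\theta^\star)}$ by $\theta^l_{\mu_p(\theta^l)}$ in expectation. Facts 1 and 2 then give

$$
BR_p(T)\le\tau+2KT^{2/5}+\mathbb E\sum_{l,k}n_{l,k}(\theta^l)(\theta^l_k-\theta^\star_k). \tag{11}
$$

Following Bubeck and Liu (2013), we insert the index of Audibert and Bubeck (2009). Generate the reward sequence of each arm in advance, and let $\hat\theta_k(n)$ be the mean of its first $n$ terms. Set $\hat\theta_k(0)=0$ and $w(0)=1$. For $n\ge1$, set

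$$
w(n)=\min\Big\{1,\sqrt{\log_+(T/(Kn))/n}\Big\}.
$$

Let $c_{l,k}$ be the number of rewards that $p$ has seen from arm $k$ before episode $l$, and put $U_{l,k}=\hat\theta_k(c_{l,k})+w(c_{l,k})$. We split

$$
\theta^l_k-\theta^\star_k=(\theta^l_k-U_{l,k})+(U_{l,k}-\theta^\star_k).
$$

**The first part.** Let $D_k=\sup_{n\ge0}(\theta^\star_k-\hat\theta_k(n)-w(n))_+$. Terms with $w(n)=1$ vanish. Integrating (9) with $\delta=K/T$ gives $\mathbb E[D_k\mid\theta^\star]\le\sqrt{15K/T}$. By Lemma 2,

$$
\mathbb E\sum_{l,k}n_{l,k}(\theta^l)(\theta^l_k-U_{l,k})
=\mathbb E\sum_{l,k}n_{l,k}(\theta^\star)(\theta^\star_k-U_{l,k})
\le\sqrt{15KT}. \tag{12}
$$

The last step uses $\theta^\star_k-U_{l,k}\le D_k$, together with the fact that the weights $n_{l,k}(\theta^\star)$ are fixed given $\theta^\star$ and sum to at most $T$.

**The second part.** Put $\xi_k(j)=\sup_{n\ge j}|\hat\theta_k(n)-\theta^\star_k|$ and $g_k=\xi_k+w$. The function $g_k$ is nonincreasing, and $U_{l,k}-\theta^\star_k\le g_k(c_{l,k})$. Since $n_{l,k}(\theta^l)=c_{l+1,k}-c_{l,k}\le L$,

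$$
n_{l,k}(\theta^l)\,g_k(c_{l,k})\le L\big(g_k(c_{l,k})-g_k(c_{l+1,k})\big)+\sum_{j=c_{l,k}+1}^{c_{l+1,k}}g_k(j).
$$

Let $C_k$ be the final count of arm $k$, so that $\sum_kC_k\le T$. Summing over episodes and arms bounds the second part by

$$
L\sum_kg_k(c_{1,k})+\sum_k\sum_{j=1}^{C_k}w(j)+\sum_k\sum_{j=1}^{C_k}\xi_k(j). \tag{13}
$$

The middle term is at most

$$
K\int_0^{T/K}\sqrt{\log(T/(Kx))/x}\,dx=\sqrt{2\pi KT}.
$$

For the last term, let $\varepsilon=\sqrt{K/T}$. By (10),

$$
\sum_{j\ge1}\mathbb E(\xi_k(j)-\varepsilon)_+\le\int_\varepsilon^\infty\sum_{j\ge1}2e^{-2ju^2}\,du\le\int_\varepsilon^\infty\frac{du}{u^2}=\frac1\varepsilon .
$$

The last term of (13) thus has expectation at most $T\varepsilon+K/\varepsilon=2\sqrt{KT}$.

It remains to bound the first term. The count $c_{1,k}$ is independent of $\theta^\star$ and of the reward sequences. It is binomial with $\tau$ trials and success probability at least

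$$
\tfrac1K\big(1-\tfrac1K\big)^{N-1}\ge\tfrac1{3K}.
$$

Hence $\mathbb E[1/(c_{1,k}+1)]\le3K/\tau$. For fixed $n\ge0$, inequality (10) and $g_k(0)\le2$ give $\mathbb Eg_k(n)=O(\sqrt{\log T/(n+1)})$. By Jensen's inequality, the first term of (13) has expectation

$$
O\big(KL\sqrt{K\log T/\tau}\big)=O\big(KT^{2/5}\sqrt{\log T}\big).
$$

Combining these estimates with (11) and (12) proves the regret bound, since $\sqrt{15}+\sqrt{2\pi}+2<9$.

**Envy.** The warm-up and the rejections contribute at most $\tau+2KT^{2/5}\le3\tau$. By fact 3, the envy in any other round of episode $l$ is at most $2\|\theta^l_p-\theta^\star_p\|_\infty$. As in (3), this has expectation at most $4\,\mathbb E\|\hat\theta_p-\theta^\star_p\|_\infty$, where $\hat\theta_p$ uses only the warm-up.

Put $v=\tau/(3K)$. By the Chernoff bound, all warm-up counts are at least $v/2$ except with probability $Ke^{-v/8}$. Conditioning on the counts and applying the sub-Gaussian maximal inequality gives

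$$
\mathbb E\|\hat\theta_p-\theta^\star_p\|_\infty\le\min\Big\{1,\ \sqrt{\log(2K)/v}+Ke^{-v/8}\Big\}=O\Big(\sqrt{\log(2K)/v}\Big).
$$

For the last step, use the bound $1$ when $v<16\log(2K)$, and use $Ke^{-v/8}\le e^{-v/16}$ otherwise. Summing over at most $T$ rounds proves the envy bound. ∎
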